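\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{property}{Property}[section]

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bhM}{\widehat{\bM}}
\newcommand{\bhQ}{\widehat{\bQ}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

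\title{Time Series Analysis via Matrix Estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Amjad, Shah and Shen showed that a noisy, partially observed time series can be imputed by applying a matrix estimation method to its Page matrix. We give a short, self-contained proof of their imputation theorem. The proof takes the expectation of one pointwise inequality, using an identity between binomial coefficients and Jensen's inequality. It quotes no concentration theorem and conditions on no event. Under the original hypotheses it yields explicit constants and removes two of the five terms in the original bound. We also treat the companion forecasting theorem. Two examples show that it is false as printed, and we derive a corrected version from Pythagoras' theorem.
\end{abstract}

\section{Introduction}

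Recorded time series are often noisy and have gaps. A standard model has a latent signal $f:\mathbb{Z}\to\Rb$ and independent measurements $X(t)$ with mean $f(t)$, each revealed with probability $p$. There are two tasks: (1) imputation, which estimates $f$ over the period of observation; and (2) forecasting, which predicts a value of $f$ from the preceding measurements.

Agarwal, Amjad, Shah and Shen \cite{AASS} approach both by cutting the series into blocks, using the blocks as the columns of a matrix, and passing this matrix to a matrix estimation method. Their Theorem 4.1 converts a guarantee for that method into a bound on the imputation error. Their Theorem 4.2 is the counterpart for forecasting. This paper gives a simpler proof of the first theorem, and corrects and reproves the second.

\subsection{Overview of contributions}

\noindent{\bf Imputation without a good event.}
The imputation error depends on two random quantities: the spectral norm of a noise matrix $\bZ$, and the ratio $W=p/\hat p$ of the true to the empirical sampling rate. The proof in \cite{AASS} controls $W$ by Bernstein's inequality and $\norm{\bZ}$ by the tail bound for sub-gaussian matrices. It then intersects the resulting events and splits the expected error over the intersection and its complement. The contribution of the complement is stated to be exponentially small, although no bound on the estimator there is given.

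We remove the split. It suffices to bound the two expectations
\[
\Ex (W-1)^2 \qquad\text{and}\qquad \Ex\big[W^2\norm{\bZ}\big].
\]
Weighting the binomial law by $W^2$ costs no more than a factor $6$ and two extra trials, so the first is bounded by a binomial second moment. The second follows by averaging over a pair of Euclidean balls. Every step is proved here, including the random matrix estimate that \cite{AASS} imports. The resulting Theorem \ref{thm:imp} implies \cite[Theorem 4.1]{AASS} in full.

\smallskip
\noindent{\bf Forecasting by one projection.}
The printed forecasting bound cannot be proved, for two separate reasons (Proposition \ref{prop:false}). It contains $\sqrt{C_\beta}$ where $C_\beta$ is needed, and it assumes a first moment bound where a second moment bound is needed. Theorem \ref{thm:fore} makes these corrections and halves the variance term. It also gives a bound under the first moment hypothesis alone.

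\subsection{Related works}

The individual tools below are known. Our contribution is to combine them so that the events in the imputation proof are no longer needed.

\smallskip
\noindent{\bf Matrix estimation.}
Bounding the squared error by a spectral norm times a nuclear norm is the basis of Chatterjee's analysis of singular value thresholding \cite{Cha}. The separation of the error due to $\hat p$ from the remaining error comes from \cite{Cha,AASS}. We keep that separation, but retain $W$ as a random weight.

\smallskip
\noindent{\bf Time series and noisy regression.}
Agarwal, Alomar and Shah \cite{AAS} obtain faster rates and out-of-sample guarantees for one particular estimator, hard singular value thresholding. For the general reduction we know of no earlier proof other than that of \cite{AASS}. The closest result to Theorem \ref{thm:fore} is the training error bound for principal component regression of Agarwal, Shah, Shen and Song \cite[Theorem 3.1]{PCR}. That bound already has the squared $\ell_1$ norm and the second moment, with larger constants. Our argument for it is the classical bias--variance decomposition of least squares.

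\smallskip
\noindent{\bf Probabilistic tools.}
Shifting a binomial coefficient is a classical way to compute negative moments; on such moments see Chao and Strawderman \cite{CS}. The norm of a sub-gaussian matrix is usually bounded with a net and a union bound \cite{Ver}. Averaging over two balls instead is the device of Zhivotovskiy \cite[proof of Proposition 2]{Zhi}, who builds on the PAC-Bayesian method of Catoni and coauthors (cf.\ \cite{CG}). Here it reduces to one use of Jensen's inequality.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. For a matrix $\bA$, the symbols $\norm{\bA}$, $\norm{\bA}_F$, $\norm{\bA}_*$ and $\norm{\bA}_{\max}$ denote the spectral norm, the Frobenius norm, the nuclear norm and the largest absolute entry. Cauchy--Schwarz, applied to the singular values, gives $\norm{\bA}_*\le\sqrt{\rank\bA}\,\norm{\bA}_F$. For a random variable $X$ and $\sigma>0$, the condition $\norm{X}_{\psi_2}\le\sigma$ means $\Ex\exp(X^2/\sigma^2)\le2$.

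\subsection{Organization}

Sections \ref{sec:me} and \ref{sec:alg} recall the setting and the algorithm of \cite{AASS}. Section \ref{sec:main} states the results. Appendices \ref{app:useful} and \ref{app:imp} contain the whole imputation proof, and Appendix \ref{app:fore} deals with forecasting.

\section{Matrix Estimation}\label{sec:me}

\subsection{Problem setup}

Let $\bX$ be a random $m\times n$ matrix with mean $\bM$. Each entry is revealed with probability $p\in(0,1]$, and these choices are independent of one another and of $\bX$. Let $\bY$ be $\bX$ with its hidden entries set to zero, and let $K$ be the number of revealed entries. Put
\[
\bZ=\bY-p\bM=\bY-\Ex\bY,\qquad \hat p=\frac{\max(K,1)}{mn}.
\]
A matrix estimation method $\ME$ computes an estimate $\bhM=\ME(\bX)$ from the revealed entries. Its normalized largest row error is
\[
R=\max_{i\in[m]}\Big(\frac1n\sum_{j=1}^n(\widehat M_{ij}-M_{ij})^2\Big)^{1/2}.
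\]

\subsection{Required properties of matrix estimation algorithms}

The following properties are needed only for the matrices and the value of $p$ to which $\ME$ is applied.

\begin{property}\label{p:me1}
We have $p\ge1/(mn)$ and, for a constant $C_0$, almost surely
\[
\norm{\hat p\bhM-p\bM}_F^2\le C_0\,\norm{\bZ}\,\norm{p\bM}_*.
\]
\end{property}

\noindent This is implied by \cite[Property 2.1]{AASS}, which is stated for the smaller range $p\ge\max(m,n)^{-1+\zeta}$ with $\zeta\in(0,1)$. That property is printed with $C_0=C_1/(mn)$ and is used in the proof with $C_0=C_1$. Our theorem covers both readings.

\begin{property}\label{p:me2}
For a given $s\in\{1,2\}$, we have $(\Ex R^s)^{1/s}\le\delta_3$.
\end{property}

\noindent The bound in \cite[Property 2.2]{AASS} is the case $s=1$. It is also required there that $\delta_3\to0$ as the dimensions grow, which places no restriction at any fixed size.

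\section{Algorithm}\label{sec:alg}

\subsection{Viewing a univariate time series as a matrix}

Fix integers $2\le L\le N$, as in \cite[Section 3 and Lemma B.1]{AASS}. For $k\in[L]$, the $L\times N$ Page matrices of the data and of the signal are
\[
X^{(k)}_{ij}=X(i+(j-1)L+k-1),\qquad M^{(k)}_{ij}=f(i+(j-1)L+k-1).
\]
For an $L\times N$ matrix $\bA$, let $A_L\in\Rb^N$ be its last row, and let $\widetilde{\bA}$ consist of the other rows.

\subsection{Algorithm description}

\noindent{\bf Imputation.}
Compute $\bhM^{(1)}=\ME(\bX^{(1)})$ and set $\hat f_I(i+(j-1)L)=\widehat M^{(1)}_{ij}$.

\smallskip
\noindent{\bf Forecast.}
For each $k\in[L]$:
\begin{enumerate}
\item Compute the features $\bhQ^{(k)}=\ME(\widetilde{\bX}^{(k)})^T$.
\item Choose $\hat\beta^{(k)}$ to minimize $\norm{X^{(k)}_L-\bhQ^{(k)}\beta}_2$ over $\beta\in\Rb^{L-1}$.
\item For $j\in[N]$, let $\hat f_F(jL+k-1)$ be the $j$-th entry of $\bhQ^{(k)}\hat\beta^{(k)}$.
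\end{enumerate}
These in-sample fitted values are the forecasts analyzed in \cite{AASS}; see the first display in the proof of Lemma C.1 there. That proof uses the complete response vector $X_L^{(k)}$, and so do we. Missing responses are treated in Appendix \ref{app:fore}.

\section{Main Results}\label{sec:main}

\subsection{Properties}

The hypotheses on the series are those of \cite{AASS}, except that the forecasting noise need not be sub-gaussian. Entries are revealed as in Section \ref{sec:me}.

\begin{property}[$(r,\delta_1)$-imputable]\label{p:imp}\
\begin{itemize}
\item[{\bf A.}] The $X^{(1)}_{ij}$ are independent, with means $M^{(1)}_{ij}$ and $\norm{X^{(1)}_{ij}}_{\psi_2}\le\sigma$.
\item[{\bf B.}] Some matrix $\bM_{(r)}$ of rank $r$ satisfies $\norm{\bM^{(1)}-\bM_{(r)}}_{\max}\le\delta_1$.
\end{itemize}
\end{property}

\begin{property}[$(C_\beta,\delta_2)$-forecastable]\label{p:fore}
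For every $k\in[L]$:
\begin{itemize}
\item[{\bf A.}] The entries of $\bX^{(k)}-\bM^{(k)}$ are independent and centered, with variances at most $\sigma^2$.
\item[{\bf B.}] Some $\beta^{*}$ with $\norm{\beta^*}_1\le C_\beta$ satisfies $\norm{M^{(k)}_L-(\widetilde{\bM}^{(k)})^T\beta^*}_2\le\delta_2$.
\end{itemize}
\end{property}

\subsection{Imputation}

Following \cite{AASS}, we identify $f$ with the $LN$ entries of $\bM^{(1)}$, assumed not all zero. Thus $\norm{f}_2=\norm{\bM^{(1)}}_F$, and the relative error is
\[
\MSE(\hat f_I,f)=\frac{\Ex\norm{\bhM^{(1)}-\bM^{(1)}}_F^2}{\norm{f}_2^2}.
\]

\begin{thm}\label{thm:imp}
Under Properties \ref{p:me1} and \ref{p:imp},
\[
\MSE(\hat f_I,f)\le\frac{400\,C_0\,\sigma}{p}\bigg(\frac{LN\delta_1}{\norm{f}_2^2}+\frac{\sqrt{rN}}{\norm{f}_2}\bigg)+\frac{60(1-p)}{pLN}.
\]
\end{thm}

\noindent For comparison, the bound of \cite[Theorem 4.1]{AASS} is
\[
\frac{C_1\sigma}{p}\bigg(\frac{LN\delta_1}{\norm{f}_2^2}+\frac{\sqrt{rL}\,N\delta_1}{\norm{f}_2^2}+\frac{\sqrt{rN}}{\norm{f}_2}\bigg)+\frac{C_2(1-p)}{pLN}+C_3e^{-c_4N},
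\]
with unspecified positive constants. It follows from Theorem \ref{thm:imp} by adding two nonnegative terms. Direct substitution in the theorem gives consistency.

\begin{cor}
Let the hypotheses of Theorem \ref{thm:imp} hold with $C_0$ and $\sigma$ fixed as $L\to\infty$. Suppose that $\norm{f}_2^2=\Omega(LN)$, $\delta_1=O(L^{-\epsilon_1})$ and $r=O(L^{1-\epsilon_2})$, where $\epsilon_1,\epsilon_2\in(0,1)$. Then $\MSE(\hat f_I,f)\to0$ whenever $p\gg L^{-\min(\epsilon_1,\epsilon_2/2)}$.
\end{cor}

\noindent Corollary 4.1 of \cite{AASS} states the wider range $p\gg L^{-\min(2\epsilon_1,\epsilon_2)}$. That range does not follow from either displayed bound, and we do not claim it.

\subsection{Forecast}

We average the error over the $LN$ fitted times,
\[
\MSE(\hat f_F,f)=\frac1{LN}\sum_{k=1}^L\Ex\norm{\bhQ^{(k)}\hat\beta^{(k)}-M_L^{(k)}}_2^2 .
\]
Let $\hat r=\max_k\Ex\rank\bhQ^{(k)}$, which is at most any almost sure bound on the ranks. Let $F=\max_k\norm{\bM^{(k)}}_{\max}$.

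\begin{thm}\label{thm:fore}
Suppose that Property \ref{p:fore} holds, and that Property \ref{p:me2} holds for each $\widetilde{\bX}^{(k)}$. Then
\[
\MSE(\hat f_F,f)\le\frac{\sigma^2\hat r}{N}+
\begin{cases}
\big(\delta_2/\sqrt N+C_\beta\delta_3\big)^2 & \text{if } s=2,\\[2pt]
F\big(\delta_2/\sqrt N+C_\beta\delta_3\big) & \text{if } s=1.
\end{cases}
\]
\end{thm}

\noindent The bound printed in \cite[Theorem 4.2]{AASS}, under the hypothesis $s=1$, is
\begin{equation}\label{eq:printed}
\MSE(\hat f_F,f)\le\frac1{N-1}\Big(\big(\delta_2+\sqrt{C_\beta N}\,\delta_3\big)^2+2\sigma^2\hat r\Big).
\end{equation}
Theorem \ref{thm:fore} implies \eqref{eq:printed} when $s=2$ and $C_\beta\le1$. Neither condition can be dropped.

\begin{prop}\label{prop:false}
Inequality \eqref{eq:printed} can fail (i) with $s=2$ and $C_\beta>1$, and (ii) with $s=1$ and $C_\beta=1$.
\end{prop}

\noindent For bounded signals, consistency survives under the printed hypothesis $s=1$. Indeed $\hat r<L$, so for fixed $F$, $\sigma$ and $C_\beta$ the error tends to zero when $L=o(N)$, $\delta_2=o(\sqrt N)$ and $\delta_3=o(1)$.

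\section{Conclusion}

The imputation theorem of \cite{AASS} rests on two expectations, and both can be bounded directly. Doing so removes the imported tail bounds and the exceptional event, together with the term that this event contributes. The forecasting theorem, once corrected, is the orthogonal decomposition of a least squares error.

\begin{thebibliography}{9}

\bibitem{AASS} A.~Agarwal, M.~J.~Amjad, D.~Shah and D.~Shen. Model agnostic time series analysis via matrix estimation. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 2(3), Article 40, 2018. arXiv:1802.09064.

\bibitem{AAS} A.~Agarwal, A.~Alomar and D.~Shah. On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.

\bibitem{PCR} A.~Agarwal, D.~Shah, D.~Shen and D.~Song. On robustness of principal component regression. arXiv:1902.10920.

\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

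\bibitem{CS} M.~T.~Chao and W.~E.~Strawderman. Negative moments of positive random variables. \emph{J. Amer. Statist. Assoc.} 67:429--431, 1972.

\bibitem{Cha} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43(1):177--214, 2015.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

\bibitem{Zhi} N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

\end{thebibliography}

\appendix

\section{A Useful Inequality}\label{app:useful}

The following scalar fact is standard (cf.\ \cite{Ver}). We include its proof to fix the constant.

\begin{lemma}\label{lem:mgf}
If $\norm{Y}_{\psi_2}\le\sigma$, then $\Ex e^{t(Y-\Ex Y)}\le e^{2\sigma^2t^2}$ for all $t\in\Rb$.
\end{lemma}

\begin{proof}
Expanding $\Ex e^{Y^2/\sigma^2}\le2$ shows that $\Ex Y^{2j}\le j!\,\sigma^{2j}$. Let $Y'$ be an independent copy of $Y$. By convexity, used twice, and $\binom{2j}{j}\ge2^j$,
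\[
\Ex e^{t(Y-\Ex Y)}\le\Ex e^{t(Y-Y')}\le\Ex\cosh(2tY)\le\sum_{j\ge0}\frac{(2\sigma t)^{2j}\,j!}{(2j)!}\le e^{2\sigma^2t^2}.\qedhere
\]
\end{proof}

\section{Imputation Analysis}\label{app:imp}

We assume Properties \ref{p:me1} and \ref{p:imp} and omit the superscript $(1)$. Put
\[
d=LN,\qquad q=1-p,\qquad \mu=dp\ge1,\qquad W=\frac p{\hat p}=\frac{\mu}{\max(K,1)}.
\]
Then $K\sim\mathrm{Bin}(d,p)$ and $0<W\le N^2$.

\begin{lemma}\label{lem:weight}
$\Ex W^2\le6$ and $\Ex(W-1)^2\le30q/\mu$.
\end{lemma}

\begin{proof}
Let $K'\sim\mathrm{Bin}(d+2,p)$. For $0\le k\le d$ we have $(k+1)(k+2)\le6\max(k,1)^2$, so
\begin{equation}\label{eq:shift}
\frac{\mu^2}{\max(k,1)^2}\,\Pb(K=k)\le6\,\frac{(d+1)(d+2)}{(k+1)(k+2)}\binom dk p^{k+2}q^{d-k}=6\,\Pb(K'=k+2).
\end{equation}
Summing over $k$ proves the first claim. Since $\mu\ge1$, we have $|W-1|\le W|K-\mu|/\mu$. Multiplying \eqref{eq:shift} by $(k-\mu)^2/\mu^2$ and summing therefore gives
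\[
\Ex(W-1)^2\le\frac{6\,\Ex(K'-2-\mu)^2}{\mu^2}=\frac{6\big((d+2)pq+4q^2\big)}{\mu^2}\le\frac{6q(\mu+4)}{\mu^2}\le\frac{30q}{\mu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
$\Ex\big[W^2\norm{\bZ}\big]\le200\,\sigma\sqrt N$.
\end{lemma}

\begin{proof}
Put $\bA=\sqrt N\bZ/\sigma$ and $S=\norm{\bA}/4$. Let $B$ be the product of the Euclidean unit balls of $\Rb^L$ and $\Rb^N$, with its uniform probability measure $\nu$. The $Y_{ij}$ are independent and $|Y_{ij}|\le|X_{ij}|$. Hence Lemma \ref{lem:mgf} gives, for each $(x,y)\in B$,
\[
\Ex e^{x^T\bA y}\le\prod_{i,j}e^{2Nx_i^2y_j^2}\le e^{2N}.
\]
For a fixed $\bA$, take unit vectors $u,v$ with $u^T\bA v=\norm{\bA}$. The product of the balls of radius $1/2$ about $u/2$ and $v/2$ lies in $B$ and has measure $2^{-L-N}$. The average of $x^T\bA y$ over this product is $S$. Jensen's inequality now gives
\[
e^S\le2^{L+N}\int_Be^{x^T\bA y}\,d\nu(x,y),\qquad\text{and so}\qquad\Ex e^S\le4^Ne^{2N}\le e^{4N}.
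\]
Finally, $S\le8N+e^{S-8N}$. Multiply by $W^2$, and use $\Ex W^2\le6$ in the first term and $W^2\le N^4$ in the second:
\[
\Ex[W^2S]\le48N+N^4e^{-4N}\le50N.
\]
The claim follows because $\norm{\bZ}=4\sigma S/\sqrt N$.
\end{proof}

\begin{thm*}[\ref{thm:imp}]
Under Properties \ref{p:me1} and \ref{p:imp},
\[
\MSE(\hat f_I,f)\le\frac{400\,C_0\,\sigma}{p}\bigg(\frac{LN\delta_1}{\norm{f}_2^2}+\frac{\sqrt{rN}}{\norm{f}_2}\bigg)+\frac{60(1-p)}{pLN}.
\]
\end{thm*}

\begin{proof}
We have $\bhM-\bM=(W/p)(\hat p\bhM-p\bM)+(W-1)\bM$. By Property \ref{p:me1}, almost surely
\begin{equation}\label{eq:pointwise}
\norm{\bhM-\bM}_F^2\le\frac{2C_0}{p}\,W^2\norm{\bZ}\,\norm{\bM}_*+2(W-1)^2\norm{f}_2^2.
\end{equation}
Let $\bP$ be the orthogonal projection onto the column space of $\bM_{(r)}$. Then $\bM$ is the sum of $\bP\bM$ and $(\bI-\bP)(\bM-\bM_{(r)})$, which have ranks at most $r$ and $L$. Hence
\[
\norm{\bM}_*\le\sqrt r\,\norm{\bM}_F+\sqrt L\,\norm{\bM-\bM_{(r)}}_F\le\sqrt r\,\norm{f}_2+L\sqrt N\,\delta_1.
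\]
Insert this in \eqref{eq:pointwise}, take expectations using Lemmas \ref{lem:weight} and \ref{lem:noise}, and divide by $\norm{f}_2^2$.
\end{proof}

\section{Forecast Analysis}\label{app:fore}

\subsection{Proof of Theorem \ref{thm:fore}}

\begin{proof}
Fix $k$ and omit it from the notation. Write $X_L=M_L+\epsilon$, and let $\bP$ be the orthogonal projection onto the column space of $\bhQ$. The fitted vector is $\bP X_L$, so Pythagoras' theorem gives
\[
\norm{\bhQ\hat\beta-M_L}_2^2=\norm{\bP\epsilon}_2^2+D^2,\qquad D=\norm{(\bI-\bP)M_L}_2.
\]
The projection is computed from the first $L-1$ rows and is thus independent of $\epsilon$. Therefore
\[
\Ex\norm{\bP\epsilon}_2^2=\sum_j\Ex[P_{jj}]\Var(\epsilon_j)\le\sigma^2\hat r.
\]
Since $D$ is the distance from $M_L$ to the column space of $\bhQ$,
\[
D\le\norm{M_L-\bhQ\beta^*}_2\le\delta_2+\norm{(\widetilde{\bM}^T-\bhQ)\beta^*}_2\le\delta_2+C_\beta\sqrt N\,R.
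\]
If $s=2$, the triangle inequality in $L^2$ gives $\Ex D^2\le(\delta_2+C_\beta\sqrt N\delta_3)^2$. If $s=1$, we also use $D\le\norm{M_L}_2\le F\sqrt N$, which gives $\Ex D^2\le F\sqrt N(\delta_2+C_\beta\sqrt N\delta_3)$. Sum over $k$ and divide by $LN$.
\end{proof}

\noindent{\bf Missing responses.}
If the last row is incomplete and $p$ is known, use $Y_L/p$ as the response. Its entries are independent of one another and of $\bP$. They have means $M_{Lj}$ and variances at most $(\sigma^2+(1-p)F^2)/p$. The same proof applies with this quantity in place of $\sigma^2$.

\subsection{Proof of Proposition \ref{prop:false}}

\begin{proof}
Take $L=2$, $N\ge4$ and $p=1$, so that there is a single feature row.

(i) Let $X(t)=f(t)=a\cdot16^t$ with $a>0$, and let $\ME$ return zero. Then $\sigma=\delta_2=\hat r=0$, with $\beta^*=C_\beta=16$. The row error $R$ is deterministic and is largest for $k=2$. Let $\delta_3$ be its value there, which can be made arbitrarily small by the choice of $a$. All forecasts vanish, so the term $k=2$ alone gives $\MSE(\hat f_F,f)\ge16^2\delta_3^2/2=128\,\delta_3^2$. The right side of \eqref{eq:printed} is $16N\delta_3^2/(N-1)\le32\,\delta_3^2$.

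(ii) Let $\eta=2^{-N}$, $f\equiv1$, and $X(t)=1\pm\eta$ with independent fair signs. Let $\ME$ return zero if all $N$ entries of its input exceed $1$, and the all-ones row otherwise. Then $R=1$ with probability $\eta$, and $R=0$ otherwise. The hypotheses hold with $s=1$, $\sigma=\delta_3=\eta$, $\delta_2=0$ and $\beta^*=C_\beta=1$, and all ranks are at most $1$. For each $k$ the forecasts vanish with probability $\eta$, so $\MSE(\hat f_F,f)\ge\eta$. The right side of \eqref{eq:printed} is at most $(N+2)\eta^2/(N-1)\le2\eta^2<\eta$.
\end{proof}

\end{document}
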